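# On the Number of Generalized RBF Neurons with Different Boolean Power

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized radial basis function (RBF) neuron has an adjustable center and radius, but its weighted norm is fixed. Every norm therefore defines a neuron model with its own class of Boolean functions. We ask how many different classes arise. The main result is that for $n$ inputs their number is $2^{(1/2-o(1))n^4}$, although their union has only $2^{(1/2+o(1))n^3}$ elements. The same estimate holds for the classes that are maximal under inclusion. We also determine how precisely a norm must be stored if no Boolean function is to be lost: Integer matrices with $(1/4+o(1))n^3\log_2 n$ bits per entry always suffice, and the constant $1/4$ is optimal.

**Keywords:** radial basis functions, weighted norms, Boolean functions, hyperplane arrangements, size of weights

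## 1 Introduction

Two of the oldest questions about a neuron model are how many Boolean functions it computes and how many bits its parameters require. Both are well understood for the linear threshold neuron with $n$ inputs. Zuev [16] showed that it computes $2^{(1-o(1))n^2}$ functions, and Xie [14] has recently obtained an asymptotic formula. Integer weights of $(1/2+o(1))n\log n$ bits are sufficient [11] and sometimes necessary [8, 1]. (All logarithms are to base 2.) The number of quadratic threshold functions is $2^{(1/2+o(1))n^3}$ by a theorem of Baldi and Vershynin [3], whose error term has been sharpened by Anthony [2]. Their weights need $\Theta(n^2\log n)$ bits in the worst case [12].

Between the linear and the quadratic threshold neuron lies the generalized binary radial basis function (RBF) neuron of Friedrichs and Schmitt [5]. It tests whether the input belongs to a ball of a weighted norm. The center and the radius of the ball can be adjusted, whereas the norm is part of the design. Friedrichs and Schmitt proved that every norm yields all linear threshold functions, that the Euclidean norm yields no others, and that one particular norm yields more. Thus, their definition describes a whole family of neuron models, of which they distinguished two.

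In this article, we ask how many members this family has. Two norms are regarded as equivalent if they give rise to the same class of Boolean functions. We are not aware of any earlier treatment of the question. The best lower bound that we can extract from previous work uses [3]: The classes cover all quadratic threshold functions and have $2^{O(n^2)}$ elements each, so there are at least $2^{(1/2-o(1))n^3}$ of them. We show that the correct exponent is $(1/2-o(1))n^4$. This remains true if we count only those norms that no other norm surpasses.

The starting point, in Section 3, is a criterion for one norm to be at least as powerful as another. It identifies the classes with the faces of a hyperplane arrangement. The criterion is a variant of a known principle, by which the parallel translations of an arrangement are classified by its discriminantal arrangement [10, 4] (see in particular [6, Theorem 1.4]). Our contribution is to count the faces when the translations come from quadratic forms on the Boolean cube. This is done in Section 4. Like Zuev [16], we obtain many regions from many intersections of hyperplanes, and like Irmatov [9], we work with chains of intersections. The bounds in [16, 3] rest on theorems about spans of random vectors. In their place we use an explicit construction together with a lemma on unions of product sets.

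In Section 5 we turn to precision. Any single function computed with some norm can be computed with an integer matrix having $O(n^2\log n)$ bits per entry. We show that retaining all functions of a norm at once takes $(1/4+o(1))n^3\log n$ bits in the worst case. The lower bound forces a chain of rapidly growing entries, in the tradition of [8, 12], and uses the ill-conditioned matrices of Alon and Vũ [1]. The necessary definitions are collected in Section 2.

## 2 Neurons, Circuits, and Hyperplane Arrangements

Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, and $e_1,e_2,\dots$ are the unit vectors. The letters $A$ and $B$ denote real symmetric, positive definite $(n\times n)$-matrices, and $\|y\|_A=(y^TAy)^{1/2}$.

**Definition 1.** *The* generalized binary RBF neuron *with matrix $A$, center $c\in\mathbb R^n$, and radius $r\ge0$ outputs $1$ on input $x$ if $\|x-c\|_A\le r$, and $0$ otherwise. The* class *$\mathcal F_A$ consists of the functions $\{0,1\}^n\to\{0,1\}$ obtained by varying $c$ and $r$. We write $N_n$ for the number of different classes $\mathcal F_A$, and $M_n$ for the number of those that are maximal under inclusion.*

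We need the following three notions.

- **Off-diagonal vectors**

  Let $D=\binom n2$. The coordinates of $\mathbb R^D$ are indexed by the pairs $\{i,j\}\subseteq[n]$ with $i\ne j$. The unit vector of the pair $I=\{i,j\}$ is denoted $u_I$ or $u_{ij}$. For $x\in\{0,1\}^n$, the vector $\pi(x)\in\mathbb R^D$ has the entries $x_ix_j$. The off-diagonal entries of $A$ and $B$ form vectors $a,b\in\mathbb R^D$. Every vector of $\mathbb R^D$ occurs in this way, because a large diagonal makes a symmetric matrix positive definite.

- **Circuits**

  A *dependence* is a non-zero function $\lambda:\{0,1\}^n\to\mathbb R$ with $\sum_x\lambda(x)=0$ and $\sum_x\lambda(x)x=0$. It is a *circuit* if its support is minimal under inclusion. A circuit is determined by its support up to a scalar factor. Every dependence is a sum of circuits, each of which agrees with it in sign wherever that circuit is non-zero (see, e.g., [15, Chapter 6]).

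- **Arrangements**

  An *arrangement* is a finite set of hyperplanes through the origin of a real vector space. Two points belong to the same *face* if each defining linear form has the same sign ($+$, $0$, or $-$) at both. The faces of full dimension are the *regions*. In a subspace $U$, the hyperplanes that do not contain $U$ induce an arrangement. We denote its number of regions by $\operatorname{reg}(U)$.

**Definition 2.** *The* moment vector *of a dependence $\lambda$ is $v(\lambda)=\sum_x\lambda(x)\pi(x)$. The set $\mathcal V_n\subseteq\mathbb R^D$ consists of $0$ and the moment vectors of all circuits. The arrangement $\mathcal H_n$ consists of the hyperplanes $v^\perp$ with $v\in\mathcal V_n\setminus\{0\}$.*

For example, the circuit with value $1$ at $0$ and $e_i+e_j$, and value $-1$ at $e_i$ and $e_j$, shows that $u_{ij}\in\mathcal V_n$.

## 3 One Weighted Norm vs. Another

We first replace the center and the radius by the coefficients of an affine function.

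**Lemma 1.** *A Boolean function $f$ belongs to $\mathcal F_A$ if and only if there is an affine function $\ell$ such that $\ell(x)-\langle a,\pi(x)\rangle$ is positive on $f^{-1}(1)$ and negative on $f^{-1}(0)$.*

*Proof.* For $x\in\{0,1\}^n$ and $\rho\in\mathbb R$ we have
$$\rho-\|x-c\|_A^2=\rho-c^TAc+\sum_{i=1}^n\bigl(2(Ac)_i-A_{ii}\bigr)x_i-2\langle a,\pi(x)\rangle .$$
If $f$ is computed with center $c$ and radius $r$, we obtain $\ell$ by taking $\rho$ slightly larger than $r^2$.

Conversely, let $\ell$ be given. As $A$ is invertible, we can choose $c$ and $\rho$ such that the right-hand side equals $2\ell(x)-2\langle a,\pi(x)\rangle$. If $\rho\ge0$, the radius $\sqrt\rho$ yields $f$. Otherwise $f$ is constantly $0$, and we use radius $0$ with a center outside $\{0,1\}^n$. □

In particular, the union of all classes is the set of quadratic threshold functions. Eliminating $\ell$ leads to the criterion for comparing two norms.

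**Theorem 2.** *The inclusion $\mathcal F_A\subseteq\mathcal F_B$ holds if and only if every $v\in\mathcal V_n$ with $\langle a,v\rangle\ne0$ satisfies $\langle a,v\rangle\langle b,v\rangle>0$.*

*Proof.* We say that a dependence $\lambda$ *conforms* to $f$ if $\lambda\ge0$ on $f^{-1}(1)$ and $\lambda\le0$ on $f^{-1}(0)$. By the theorem of the alternative, a system $Cz>h$ of strict linear inequalities is solvable if and only if $y^Th<0$ for every non-zero $y\ge0$ with $y^TC=0$ (see [13, Section 7.8]).

Applied to the system in Lemma 1, this says that $f\in\mathcal F_A$ if and only if $\langle a,v(\lambda)\rangle<0$ for all dependences $\lambda$ that conform to $f$. Each of these is a sum of circuits that conform to $f$. Hence,
$$f\in\mathcal F_A\iff\langle a,v(\lambda)\rangle<0\ \text{ for every circuit $\lambda$ that conforms to $f$.}\tag{1}$$
Thus, the stated condition implies the inclusion.

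Now assume that $\mathcal F_A\subseteq\mathcal F_B$. Since the negative of a circuit is a circuit, it suffices to consider a circuit $\lambda$ with $\langle a,v(\lambda)\rangle<0$. Let $S$ be its support and put
$$t=-\frac{\langle a,v(\lambda)\rangle}{\sum_x\lambda(x)^2}>0 .$$
All dependences supported in $S$ are multiples of $\lambda$. Therefore, every function on $S$ that is orthogonal to $\lambda$ is the restriction of an affine function. By the choice of $t$, we obtain an affine $\ell$ with
$$\ell(x)-\langle a,\pi(x)\rangle=t\lambda(x)\qquad\text{for all }x\in S.$$
After a small change of the constant term of $\ell$, the left-hand side has the same signs on $S$ and no zero in $\{0,1\}^n$. By Lemma 1, it defines a function $f\in\mathcal F_A$ to which $\lambda$ conforms. Then $f\in\mathcal F_B$, and (1) gives $\langle b,v(\lambda)\rangle<0$. □

The counting problem now takes a geometric form.

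**Corollary 3.** *The arrangement $\mathcal H_n$ has exactly $N_n$ faces and $M_n$ regions. Further, $\mathcal F_A$ is the class of linear threshold functions if and only if $A$ is diagonal.*

*Proof.* By Theorem 2, we have $\mathcal F_A=\mathcal F_B$ if and only if $a$ and $b$ lie in the same face, and $\mathcal F_A\subseteq\mathcal F_B$ if and only if $a$ lies in the closure of the face of $b$. The maximal faces in this order are the regions. By Lemma 1, the vector $a=0$ gives the linear threshold functions. It forms a face by itself, because all $u_{ij}$ belong to $\mathcal V_n$. □

The inclusion proved in [5, Theorem 1] thus reflects the fact that the origin lies in the closure of every face.

Both of our lower bounds require many elements of $\mathcal V_n$. We obtain them by using some coordinates to fix the coefficients of a circuit. The other coordinates can then be chosen freely.

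**Lemma 4.** *Consider a matrix with columns $x_1,\dots,x_t\in\{0,1\}^n$. Suppose that some of its rows form a matrix whose kernel is spanned by a vector $\mu\in\mathbb R^t\setminus\{0\}$. Then*
$$\sum_{p=1}^t\mu_p\pi(x_p)\in\mathcal V_n .$$

*Proof.* Let $R\subseteq[n]$ be the set of these rows. We append to the list $x_1,\dots,x_t$ the point $0$ and the points $e_i$ with $i\notin R$. Note that $\pi$ vanishes at all appended points.

In any affine relation among the members of the list, the coefficients of $x_1,\dots,x_t$ form a multiple of $\mu$, as the rows in $R$ show. Conversely, $\mu$ extends uniquely to such a relation: The rows outside $R$ determine the coefficients of the $e_i$, and the requirement that all coefficients sum to zero determines that of $0$. So, the space of relations has dimension one.

If the members of the list are distinct, the extension of $\mu$ is a circuit with the claimed moment vector. If a point occurs twice, the relation consists of opposite coefficients at its two occurrences, and the sum in the statement is $0$. □

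## 4 On the Number of Inequivalent Norms

We shall count regions by passing repeatedly from a subspace to one of its hyperplanes. The following inequality, due to Fukuda, Tamura, and Tokuyama [7], shows that little is lost in each step. We include a short proof.

**Lemma 5.** *Every arrangement $\mathcal H$ in a space $U$ of dimension $d$ satisfies*
$$\sum_{H\in\mathcal H}\operatorname{reg}(H)\le d\cdot\operatorname{reg}(U).$$

*Proof.* The left-hand side is the number of faces of dimension $d-1$. We use induction on the number of hyperplanes, for all $d$ simultaneously. The case of no hyperplanes is clear.

Adding a hyperplane $H$ increases the number of regions by $\operatorname{reg}(H)$. It creates $\operatorname{reg}(H)$ faces of dimension $d-1$ inside $H$, and one more for each old face of this dimension that it cuts in two. These old faces meet $H$ in distinct $(d-2)$-dimensional faces of the arrangement induced in $H$. By the induction hypothesis, there are at most $(d-1)\operatorname{reg}(H)$ of those. Hence, the left-hand side increases by at most $d\cdot\operatorname{reg}(H)$. □

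The difficulty is that different hyperplanes may have the same intersection with the current subspace. To limit such coincidences, we use the fact that different product sets cannot overlap too much.

**Lemma 6.** *Let $\mathcal X$ be a set of $m\ge1$ elements. Suppose that each of $S_1,\dots,S_s$ is an injective mapping that assigns a two-element set to every $X\in\mathcal X$. Then*
$$\Bigl|\bigcup_{X\in\mathcal X}S_1(X)\times\dots\times S_s(X)\Bigr|\ \ge\ m^{1-2^{-s}}.$$

*Proof.* We use induction on $s$. For $s=0$, the union consists of the empty tuple. Let $s\ge1$ and $\alpha=1-2^{-(s-1)}$. The sets $S_s(X)$ are the edges of a simple graph with $m$ edges and no isolated vertices. If the vertex $z$ has degree $d_z$, the induction hypothesis shows that at least $d_z^\alpha$ tuples of the union end in $z$. It remains to prove that $\sum_zd_z^\alpha\ge m^{(1+\alpha)/2}$.

Let $h$ be the number of vertices of degree at least $\sqrt m$. They contribute at least $hm^{\alpha/2}$, which suffices if $h\ge\sqrt m$. Assume that $h<\sqrt m$. The degrees of the other vertices sum to at least $m-h^2$, and each of them satisfies $d_z^\alpha\ge d_zm^{(\alpha-1)/2}$. Therefore,
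$$\sum_zd_z^\alpha\ \ge\ m^{(\alpha-1)/2}\bigl(h\sqrt m+m-h^2\bigr)\ \ge\ m^{(1+\alpha)/2}.\qquad\square$$

For the construction, let $n$ be sufficiently large and put
$$s=\lceil\log n\rceil,\qquad L=\bigl\lceil\sqrt{n\log n}\,\bigr\rceil,\qquad g=\lceil n/L\rceil,\qquad k=n-(6L-1)-sg .$$
Then $k=n-O(\sqrt{n\log n})$. We divide $[n]$ into the first $k$ indices, the next $6L-1$ indices, and the last $sg$ indices. The last ones are given the names $(\beta,\gamma)$, where $\beta\in[s]$ and $\gamma\in[g]$.

For $v\in\mathbb R^D$, the *core* $\bar v\in\mathbb R^{\binom k2}$ is the restriction of $v$ to the pairs within $[k]$. For $\beta\in[s]$, let $v^{(\beta)}$ be the $(k\times g)$-matrix that has at position $(h,\gamma)$ the entry of $v$ for the pair $\{h,(\beta,\gamma)\}$. We call a subspace $V\subseteq\mathbb R^D$ *admissible* if the mapping $v\mapsto\bar v$ is injective on $V$.

The next lemma is the main step. It states that an admissible space can be extended in many different ways.

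**Lemma 7.** *Let $V$ be admissible with $\dim V<\binom k2$. Then there are at least $2^{k^2-2n}$ different admissible spaces of the form $V+\mathbb Rv$ with $v\in\mathcal V_n\setminus V$.*

*Proof.* We first define an invariant that distinguishes extensions of $V$. Then we construct elements of $\mathcal V_n$ on which it takes many values.

Since $\dim V<\binom k2$, there is a non-zero linear form $\varphi$ on $\mathbb R^{\binom k2}$ with $\varphi(\bar v)=0$ for all $v\in V$. We fix a pair $\{i,j\}\subseteq[k]$ with $\varphi(\bar u_{ij})\neq0$. Since $V$ is admissible, there are linear mappings $\psi_\beta:\mathbb R^{\binom k2}\to\mathbb R^{k\times g}$ with $\psi_\beta(\bar v)=v^{(\beta)}$ for all $v\in V$.

Consider any $v\in\mathbb R^D$ with $\varphi(\bar v)\ne0$. Then $v\notin V$, and $V+\mathbb Rv$ is admissible. The tuple
$$\tau(v)=\left(\frac{v^{(\beta)}-\psi_\beta(\bar v)}{\varphi(\bar v)}\right)_{\beta\in[s]}$$
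does not change when $v$ is multiplied by a non-zero number or when an element of $V$ is added to it. Hence, it depends only on the space $V+\mathbb Rv$. It suffices to show that $\tau$ takes at least $2^{k^2-2n}$ values on $\{v\in\mathcal V_n:\varphi(\bar v)\ne0\}$.

We write every $p\in[k]$ as $p=(\gamma-1)L+\delta+1$ with $\gamma\in[g]$ and $0\le\delta<L$. We assign $p$ to the group $G_\gamma$ and give it the weight $w_p=2^\delta$. For $X\in\{0,1\}^{k\times k}$, define the $(k\times g)$-matrix $\Lambda(X)$ by
$$\Lambda(X)_{h\gamma}=\sum_{p\in G_\gamma}w_pX_{hp}.$$
Its entries are integers in $[0,2^L)$, and their binary digits determine $X$. A line through the origin contains at most $2^L$ matrices with such entries. Further, there are $2^{k^2}\prod_{t=1}^k(1-2^{-t})>2^{k^2-2}$ matrices $X$ that are invertible modulo $2$, and these are invertible over $\mathbb R$. Thus, we can select a set $\mathcal X$ of invertible matrices with
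$$|\mathcal X|\ge2^{k^2-L-2}$$
such that the matrices $\Lambda(X)$, $X\in\mathcal X$, are non-zero and pairwise non-proportional.

Next, consider the following $6L-1$ equations in the $6L$ unknowns $\xi_\delta,\eta_\delta,\zeta_\delta$:
$$\begin{aligned}\xi_\delta+\zeta_\delta=0,\qquad \eta_\delta+\zeta_\delta&=0&&(0\le\delta<2L),\\ \xi_\delta+\eta_\delta+\zeta_{\delta+1}&=0&&(0\le\delta<2L-1).\end{aligned}$$
Their coefficient matrix $P$ has entries in $\{0,1\}$. Its kernel is spanned by the vector $\nu$ given by $\xi_\delta=\eta_\delta=2^\delta$ and $\zeta_\delta=-2^\delta$.

For $X\in\mathcal X$ and $\varepsilon\in\{0,1\}^s$, we form the binary matrix
$$\begin{pmatrix}X&Y\\0&P\\Z&0\end{pmatrix}\tag{2}$$
with $n$ rows, where $Y$ and $Z$ are defined as follows.

- The entries of $Xw+e_i+e_j$ are non-negative integers not exceeding $g2^L<2^{2L}$. The column of $Y$ belonging to $\zeta_\delta$ holds their binary digits of value $2^\delta$.
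- The columns of $Y$ belonging to $\xi_0$ and $\eta_0$ are either $e_i$ and $e_j$, or $e_i+e_j$ and $0$. The choice is made below. All remaining columns of $Y$ are zero.
- Row $(\beta,\gamma)$ of $Z$ is $\varepsilon_\beta$ times the indicator vector of $G_\gamma$.

With either choice we have $Y\nu=-Xw$. As $X$ is invertible, the kernel of the first $k+6L-1$ rows of (2) is spanned by $\mu=(w,\nu)$. Lemma 4 therefore yields a vector $v(X,\varepsilon)\in\mathcal V_n$.

The core of $v(X,\varepsilon)$ does not depend on $\varepsilon$. The two choices for $Y$ lead to cores that differ by $\bar u_{ij}$, because both columns concerned have coefficient $1$ in $\mu$. Since $\varphi(\bar u_{ij})\ne0$, we can make the choice for each $X$ such that the core, which we denote by $\bar v_X$, satisfies $\varphi(\bar v_X)\ne0$. From the definition of $Z$ we get
$$v(X,\varepsilon)^{(\beta)}=\varepsilon_\beta\Lambda(X).$$
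Consequently, as $\varepsilon$ varies, $\tau(v(X,\varepsilon))$ runs through $S_1(X)\times\dots\times S_s(X)$, where
$$S_\beta(X)=\left\{\frac{-\psi_\beta(\bar v_X)}{\varphi(\bar v_X)},\ \frac{\Lambda(X)-\psi_\beta(\bar v_X)}{\varphi(\bar v_X)}\right\}.$$
The two elements of $S_\beta(X)$ differ by a non-zero multiple of $\Lambda(X)$. By the choice of $\mathcal X$, each $S_\beta$ is injective. Lemma 6 and $2^s\ge n$ now show that the logarithm of the number of values of $\tau$ is at least
$$(1-1/n)(k^2-L-2)\ \ge\ k^2-L-2-n\ \ge\ k^2-2n.\qquad\square$$

We are ready to prove the main result.

**Theorem 8.** *The number of classes and the number of maximal classes of Boolean functions computed by generalized binary RBF neurons with $n$ inputs satisfy*
$$\frac{n^4}{2}-O\bigl(n^{7/2}\sqrt{\log n}\bigr)\ \le\ \log M_n\ \le\ \log N_n\ <\ \frac{n^4}{2}.$$

*Proof.* By Corollary 3, we have to count the faces and the regions of $\mathcal H_n$.

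We begin with the upper bound. The support of a circuit can be extended to a set of $n+2$ points of $\{0,1\}^n$ that affinely span $\mathbb R^n$. Up to a scalar factor, such a set supports only one dependence. Hence, $\mathcal H_n$ has $K\le\binom{2^n}{n+2}$ hyperplanes.

An arrangement of at most $K$ hyperplanes in dimension $D$ has at most $(2K+1)^D$ faces. This follows by induction: The last hyperplane splits each face that it cuts into three, and these faces meet it in distinct faces of the induced arrangement. So, the total is at most $(2K-1)^D+2(2K-1)^{D-1}\le(2K+1)^D$. Using $(n+2)!\ge3\cdot2^n$, we obtain
$$2K+1\le\frac{3\cdot2^{n(n+2)}}{(n+2)!}\le2^{n(n+1)},$$
and thus $\log N_n\le\binom n2n(n+1)<n^4/2$.

For the lower bound, we claim that every admissible space $V$ of dimension $\binom k2-t$ satisfies, with respect to $\mathcal H_n$,
$$\operatorname{reg}(V^\perp)\ge\bigl(2^{k^2-2n}/D\bigr)^t .$$
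This is trivial for $t=0$. For $t\ge1$, Lemma 7 provides at least $2^{k^2-2n}$ different admissible spaces $V+\mathbb Rv$. Their orthogonal complements $V^\perp\cap v^\perp$ are different hyperplanes of the arrangement induced in $V^\perp$. The claim follows from the induction hypothesis for these spaces and Lemma 5 with $U=V^\perp$.

Taking $V=\{0\}$, we arrive at
$$\log M_n\ \ge\ \binom k2\bigl(k^2-2n-\log D\bigr).$$
Since $k=n-O(\sqrt{n\log n})$, this is the asserted bound. □

All these classes occur arbitrarily close to the Euclidean norm: Adding any small positive multiple of $A$ to the identity matrix gives a matrix with class $\mathcal F_A$. Moreover, the estimate is unaffected if we identify classes that differ by permuting or negating inputs, since this divides their number by at most $2^nn!$.

## 5 On the Precision Required for Weighted Norms

For an integer matrix $B$, let $\operatorname{size}(B)=\log\max_{i,j}|B_{ij}|$. A single function $f\in\mathcal F_A$ is a linear threshold function of $D+n$ monomials. By Lemma 1 and the classical bound on weights [11], it belongs to $\mathcal F_B$ for some integer matrix $B$ of size $O(n^2\log n)$. If $B$ has to reproduce the entire class, the analogous argument gives the following bound.

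**Theorem 9.** *For every $A$ there is a symmetric, positive definite integer matrix $B$ with $\mathcal F_B=\mathcal F_A$ and*
$$\operatorname{size}(B)\le\tfrac14n^3\log n+O(n^2\log n).$$

*Proof.* By Cramer's rule, a circuit can be scaled such that its values are, up to sign, determinants of binary matrices of order at most $n+1$. Its support has at most $n+2$ elements. By Hadamard's inequality, every hyperplane of $\mathcal H_n$ therefore has an integer normal vector $v$ whose entries are bounded in absolute value by $\Delta=(n+2)^{(n+3)/2}$.

For each of these vectors we impose on $b$ the constraint $\langle b,v\rangle\ge1$, $\langle b,v\rangle=0$, or $\langle b,v\rangle\le-1$, according to the sign of $\langle a,v\rangle$. A positive multiple of $a$ satisfies all constraints. The resulting polyhedron has a vertex, since the normal vectors span $\mathbb R^D$. This vertex solves a non-singular system of $D$ tight constraints. Multiplying it by the absolute value of the determinant of that system gives an integer vector $b$ in the face of $a$, with entries bounded by $D!\,\Delta^D$.

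We complete $b$ to a positive definite matrix $B$ by setting all diagonal entries to $nD!\,\Delta^D$. This matrix has the claimed size, and $\mathcal F_B=\mathcal F_A$ by Theorem 2. □

The leading term is optimal, even if the new norm is allowed to compute additional functions. To show this, we use the theorem of Alon and Vũ [1] that the largest absolute value of an entry in the inverse of an invertible $(m\times m)$-matrix with entries in $\{0,1\}$ is $m^{(1/2+o(1))m}$.

**Theorem 10.** *For every sufficiently large $n$ there is a matrix $A$ such that every symmetric, positive definite integer matrix $B$ with $\mathcal F_A\subseteq\mathcal F_B$ satisfies*
$$\operatorname{size}(B)\ge\bigl(\tfrac14-o(1)\bigr)n^3\log n .$$

*Proof.* We arrange almost all off-diagonal entries in a chain and force each of them to exceed its predecessor by a factor of $n^{(1/2-o(1))n}$. Every step uses almost all coordinates to generate this factor. The unwanted contributions of these coordinates are compensated with the help of a few reserved indices.

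Let $s=\lceil\log n\rceil$ and, in this proof, let
$$k=n-3\binom s4,\qquad m=k-4\lceil n/s\rceil .$$
Both $k$ and $m$ are $(1-o(1))n$.

First, we need a binary $(m\times(m+1))$-matrix $P$ whose kernel is spanned by a vector $\mu$ with
$$\mu_1=1,\qquad\mu_2=-\kappa,\qquad\log\kappa=\bigl(\tfrac12+o(1)\bigr)n\log n .$$
By [1], there is an invertible binary matrix $X$ of order $m-1$ for which some $\kappa=|(X^{-1})_{pq}|$ is of this magnitude. The kernel of $(X\ \ e_q)$ is spanned by $(-X^{-1}e_q,1)$. We add one unknown, together with the equation stating that its sum with the $p$-th unknown is zero. The kernel vector now has $1$, $\kappa$, and $-\kappa$ among its entries, and reordering the columns gives $P$.

We partition $[k]$ into $s$ non-empty blocks of at most $\lceil n/s\rceil$ elements. For each union $T$ of four blocks, we select a set $R_T\subseteq[k]\setminus T$ of $m$ indices. We also reserve three indices $\alpha_T,\beta_T,\gamma_T\in[n]\setminus[k]$ that are used for no other union.

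Fix $T$. Let $z_1,\dots,z_{m+1}\in\{0,1\}^n$ be the columns of $P$, placed in the rows $R_T$ and filled up with zeros. For $I,J\subseteq T$, define
$$v_T(I,J)=\pi\Bigl(z_1+e_{\alpha_T}+e_{\gamma_T}+\sum_{i\in I}e_i\Bigr)-\kappa\,\pi\Bigl(z_2+e_{\beta_T}+\sum_{j\in J}e_j\Bigr)+\sum_{p=3}^{m+1}\mu_p\pi(z_p).$$
By Lemma 4, these vectors belong to $\mathcal V_n$. If $x_i=x_j=0$, then $\pi(x+e_i+e_j)=\pi(x+e_i)+\pi(x+e_j)-\pi(x)+u_{ij}$. For two-element sets $I,J\subseteq T$, this implies
$$u_I-\kappa u_J=v_T(I,J)+3v_T(\emptyset,\emptyset)-\sum_{i\in I}v_T(\{i\},\emptyset)-\sum_{j\in J}v_T(\emptyset,\{j\}).\tag{3}$$

Now we define the off-diagonal vector $a$. Let $I_1,\dots,I_E$, where $E=\binom k2$, be the pairs within $[k]$, and put
$$a_{I_1}=1,\qquad a_{I_{t+1}}=\kappa a_{I_t}+8\quad(1\le t<E).$$
All other entries are zero, except those for the pairs $\{\alpha_T,\gamma_T\}$, $\{\alpha_T,i\}$, and $\{\beta_T,i\}$ with $i\in T$. We choose these such that, for all $T$ and all $i\in T$,
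$$\langle a,v_T(\emptyset,\emptyset)\rangle=1,\qquad\langle a,v_T(\{i\},\emptyset)\rangle=\langle a,v_T(\emptyset,\{i\})\rangle=-1 .\tag{4}$$
To see that this is possible, note that the entries chosen for $T$ do not occur in the equations for any other union. The first equation involves only one of them, the entry for $\{\alpha_T,\gamma_T\}$, with coefficient $1$. Once this entry is fixed, the equation for $v_T(\{i\},\emptyset)$ has the entry for $\{\alpha_T,i\}$ as its only unknown, with coefficient $1$. Likewise, the equation for $v_T(\emptyset,\{i\})$ has the entry for $\{\beta_T,i\}$ as its only unknown, with coefficient $-\kappa$. Let $A$ be any positive definite matrix with off-diagonal vector $a$.

Suppose that $\mathcal F_A\subseteq\mathcal F_B$. For $1\le t<E$, choose a union $T$ that contains $I_t\cup I_{t+1}$. From (3) and (4) we obtain
$$\langle a,v_T(I_{t+1},I_t)\rangle=8-3-4=1 .$$
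By Theorem 2, this inner product and those in (4) keep their signs when $a$ is replaced by $b$. Hence, for $I=I_{t+1}$ and $J=I_t$, every term on the right-hand side of (3), taken with its sign, has a positive inner product with $b$. It follows that
$$b_{I_{t+1}}>\kappa\,b_{I_t}.$$
Since $u_{I_1}\in\mathcal V_n$ and $a_{I_1}>0$, we also have $b_{I_1}>0$. If $B$ is an integer matrix, then $b_{I_1}\ge1$, and so
$$\operatorname{size}(B)\ge(E-1)\log\kappa=\bigl(\tfrac14+o(1)\bigr)n^3\log n.\qquad\square$$

## 6 Conclusions

Fixing the norm of a generalized binary RBF neuron means selecting one of $2^{(1/2-o(1))n^4}$ different neuron models. Discarding every model that is surpassed by another one does not change this estimate. Thus, the class of Boolean functions of a neuron holds about $n^2$ bits of information per off-diagonal entry of its matrix, whereas a single quadratic threshold function holds about $n$. Realizing a given class with an integer matrix can require even longer entries, and we have determined their worst-case length to be $(1/4+o(1))n^3\log n$.

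Some questions remain open. The proof of Theorem 8 in fact gives $\log N_n\le\frac12n^4-\frac12n^3\log n+O(n^3)$, and we do not know whether the second term is correct. For a typical class, Theorems 8 and 9 place the least size of an integer matrix between $(1-o(1))n^2$ and $O(n^3\log n)$, and it would be interesting to close this gap. Finally, one may ask how many norms can still be told apart by the Boolean functions of a network with a given number of binary or Gaussian RBF neurons.
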